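# Tight Query Bounds for Rényi Entropy Estimation with a Pure-State Preparation Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang and Li estimate the Rényi entropy $H_\alpha$ of a distribution on $n$ labels from a unitary that prepares $\sum_i\sqrt{p_i}|i\rangle$. We show how far their query bounds can be improved. For every fixed positive order $\alpha\ne1$, large $n$, and additive error $2^{-n}\le\epsilon\le1/\log n$, we determine the query complexity in this model up to polylogarithmic factors. For $\alpha>1$ it is $\widetilde\Theta(n^{\tau}/\epsilon^{1-\tau}+n^{1/2-1/(2\alpha)}/\epsilon)$, with an explicit exponent $\tau(\alpha)<3/4$. For $\alpha>1$ and small constant error, $\widetilde O(\sqrt n)$ queries suffice exactly when $\alpha\le4$, which answers their first open question. The complexity drops polynomially at the orders $1/2$, $3/2$, $5/2$ and $7/2$, where it falls below the known lower bounds for purified access.

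## I. Introduction

**Motivations.** The Rényi entropy of a distribution $\mathbf p$ on $[n]$ is

$$H_\alpha(\mathbf p)=\frac{\log P_\alpha(\mathbf p)}{1-\alpha},\qquad P_\alpha(\mathbf p)=\sum_{i=1}^n p_i^\alpha .$$

Wang, Zhang and Li [1] estimate it to additive error $\epsilon$, given a unitary that prepares $\sum_i\sqrt{p_i}|i\rangle$. Their query bounds are

$$\widetilde O\Big(\frac{n^{1-1/(2\alpha)}}{\epsilon}+\frac{\sqrt n}{\epsilon^{1+1/(2\alpha)}}\Big)\quad(\alpha>1),\qquad \widetilde O\Big(\frac{n^{1/(2\alpha)}}{\epsilon^{1+1/(2\alpha)}}\Big)\quad(\alpha<1).$$

They ask whether $\widetilde O(\sqrt n)$ queries suffice for $\alpha>1$ and constant $\epsilon$.

Their oracle has no garbage register, so the usual lower bounds do not apply to it. For example, it distinguishes the uniform distribution on $[n]$ from one on an unknown half of $[n]$ in $O(1)$ queries [4]. Bounds for string oracles [2, 3] and bounds lifted from classical sample complexity [5, 6] therefore do not transfer. To our knowledge, the only earlier entropy lower bounds for this oracle compare two fixed distributions [1, 16].

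**Contributions.** Let $Q_\alpha(n,\epsilon)$ be the number of queries to this oracle needed to estimate $H_\alpha$ to error $\epsilon$ with probability $2/3$. Put

$$e_k=2-2^{1-k},\qquad \tau_k=1-\frac{1+\min\{k/\alpha,1\}}{2e_k},\qquad \tau=\begin{cases}\max_{1\le k\le\lceil\alpha\rceil}\tau_k,&2\alpha\in\mathbb N,\\ \sup_{k\ge1}\tau_k,&2\alpha\notin\mathbb N.\end{cases}\tag{1}$$

**Theorem 1 (Main theorem).** *Fix $\alpha>0$ with $\alpha\ne1$. For sufficiently large $n$ and $2^{-n}\le\epsilon\le1/\log n$:*

- *If $\alpha>1$, then $Q_\alpha=\widetilde\Theta\big(n^{\tau}/\epsilon^{1-\tau}+n^{1/2-1/(2\alpha)}/\epsilon\big)$.*
- *If $\alpha<1$ and $\alpha\ne1/2$, then $Q_\alpha=\widetilde\Theta\big((n/\epsilon)^{1/(2\alpha)}+n^{1/(2\alpha)-1/2}/\epsilon\big)$.*
- *If $\alpha=1/2$, then $Q_\alpha=\Theta(\sqrt n/\epsilon)$.*

*The upper bounds hold for all $\epsilon\in(0,1)$. If $2\alpha\in\mathbb N$ or $\alpha>4$, the lower bounds hold for all $\epsilon$ below a constant depending on $\alpha$.*

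The upper bound for $\alpha<1/2$ is from [6]. For integer $\alpha$, our upper bound recovers that of [7]. The case $\alpha=1/2$ is elementary. Our contributions are the lower bounds beyond two-point comparisons, and the upper bounds for non-integer $\alpha>1/2$. We count only queries and make no claim about gate complexity.

| Order | Earlier upper bound | Two-point lower bound | Theorem 1 |
|---|---|---|---|
| $\alpha<1$, $\alpha\ne1/2$ | $\frac1{2\alpha}$ [1] | $\frac1{2\alpha}-\frac12$ | $\frac1{2\alpha}$ |
| $3/2$ | $1/2$ [6] | $1/6$ | $1/3$ |
| $2$ | $1/3$ [7] | $1/4$ | $1/3$ |
| $5/2$ | $3/5$ [6] | $3/10$ | $3/7$ |
| $3$ | $4/9$ [7] | $1/3$ | $4/9$ |
| $7/2$ | $5/7$ [6] | $5/14$ | $10/21$ |
| other $\alpha\in(1,4)$ | $\max\{\frac12,1-\frac1\alpha\}$ [6] | $\frac12-\frac1{2\alpha}$ | $1/2$ |
| non-integer $\alpha\in(4,11)$ | $1-\frac1\alpha$ [6] | $\frac12-\frac1{2\alpha}$ | $\frac57-\frac6{7\alpha}$ |
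| non-integer $\alpha\to\infty$ | $\to1$ | $\to1/2$ | $\to3/4$ |

*Table I. Exponents of $n$ at $\epsilon=1/\log n$.*

**Techniques.** For the lower bounds, we split the amplitudes into independent random blocks and expand the algorithm's state by its degree in each block. The fraction $\nu_l$ of blocks of degree at least $l$ satisfies $\nu_l\le\rho\sqrt{\nu_{l-1}}$, where $\rho$ is a normalized query count. This recursion produces the exponents $e_l$. We apply it to rare large amplitudes and to blocks obtained by projecting a regular polygon.

For the upper bounds, we construct an adversary solution from Gaussian kernels whose weights follow the same recursion. It uses the divided difference $(s^{2\alpha}-t^{2\alpha})/(s-t)$ of two *amplitudes*. This is a polynomial exactly when $2\alpha$ is an integer, which explains the half-integer orders.

**Related work.** We use the following two access models. Inverse and controlled calls are allowed, and an algorithm must work for every unitary of the stated form.

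**Definition 1 (Pure-state access).** The oracle acts on a space with orthonormal basis $|0\rangle,\dots,|n\rangle$ and maps $|0\rangle$ to $\sum_{i=1}^n\sqrt{p_i}|i\rangle$.

**Definition 2 (Purified access).** The oracle maps $|0\rangle$ to $\sum_i\sqrt{p_i}|i\rangle|\phi_i\rangle$, for unknown unit vectors $\phi_i$.

Keeping $|0\rangle$ separate from the labels is a convention that can be arranged with a flag qubit. One pure-state query simulates one purified query.

For purified access, Xiong, Gao, Wang and Li [6] give the best earlier bounds that we know for non-integer orders. Xiong [7] obtains the exponent (1) as an upper bound for integer orders. For subset states, Aaronson et al. [14] and Belovs and Rosmanis [15] prove approximate counting lower bounds that allow state preparation.

Several ingredients have precedents.

- Degree counting adapts Zhandry's compressed oracle [8] and the multi-collision recursion of Liu and Zhandry [9].
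- Related recursions govern $k$-distinctness [10–12] and quantum moment matching [13] for string oracles.
- Moment matching is standard in classical entropy estimation [20].
- We locate large amplitudes by Jordan's phase-kickback method [17], and remove them at decreasing thresholds as in [7].

**Open questions.**

- Can these query bounds be attained with a comparable number of gates?
- Are $1/2$, $3/2$, $5/2$ and $7/2$ the only orders at which the two models differ polynomially?

**Organization.** Section II collects tools. Sections III and IV develop the lower bound framework and the algorithm. Sections V and VI prove Theorem 1, and Section VII gives applications.

**Notation.** Throughout, $\beta=2\alpha$ and $x_i=\sqrt{p_i}$, so $P_\alpha=\sum_i x_i^\beta$. Constants may depend on $\alpha$. Tildes hide powers of $\log(n/\epsilon)$, and $\log$ has base 2. We write $a_+=\max\{a,0\}$ and $f[s,t]=(f(s)-f(t))/(s-t)$. Note that $e_0=0$ and $e_l=1+e_{l-1}/2$.

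## II. Preliminaries

### A. Hamiltonian queries

For any $x\in\mathbb R^n$, let $L_x=|x\rangle\langle0|+|0\rangle\langle x|$. A *protocol of time $t$* alternates input-independent unitaries with evolutions $e^{\mp\mathrm i s\,\Pi\otimes L_x}$ of total duration $t$, and then measures. Here $\Pi$ is a projector on the workspace. A protocol is defined even when $x$ is not normalized.

**Lemma 1.** *Suppose $Q_\alpha(n,\epsilon)\le T$, where $T\ge2$. There is a protocol of time $O(T\log T)$ that, for every nonnegative $x$ with $1\le\|x\|\le2$, estimates the entropy of $(x_i^2/\|x\|^2)_i$ to error $\epsilon$ with probability at least $0.98$.*

*Proof.* Take a median to raise the success probability to $0.99$. The vector $v=(|0\rangle-|x\rangle/\|x\|)/\sqrt2$ is an eigenvector of $L_x$ with eigenvalue in $[-2,-1]$. All other eigenvalues lie in $[0,2]$. The reflection $I-2vv^\dagger$ is a valid oracle for $x/\|x\|$.

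To implement it, repeat constant-precision phase estimation of $e^{-\mathrm iL_x}$ a total of $O(\log T)$ times, flip the sign according to the majority, and uncompute. The error per call is an arbitrarily small constant times $1/T$. ∎

If two such inputs have entropies more than $2\epsilon$ apart, their output distributions have total variation distance at least $0.96$. Their final states are then at least $0.96$ apart in norm.

### B. The two-point bound

Belovs [4, Claim 5] shows that distinguishing two amplitude vectors $x,y$ under Definition 1 takes $\Omega(1/\|x-y\|)$ queries. The following consequence is standard.

**Lemma 2.** *For large $n$ and $\epsilon$ below a constant, $Q_\alpha=\Omega(n^{|1/2-1/\beta|}/\epsilon)$.*

*Proof.* If $\alpha>1$, give one label probability $\sin^2\vartheta$ and spread $\cos^2\vartheta$ evenly over the rest. If $\alpha<1$, exchange sine and cosine. In both cases $P_\alpha$ is proportional to $\sin^\beta\vartheta+\eta^\beta\cos^\beta\vartheta$, where $\eta=(n-1)^{-|1/2-1/\beta|}$.

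On $[\eta,2\eta]$, the logarithmic derivative of this function is $\Theta(1/\eta)$. Hence two vectors at distance $O(\epsilon\eta)$ have entropies more than $2\epsilon$ apart. ∎

### C. The adversary bound

Let $A(z,w)$ be a real matrix indexed by finitely many vectors. Consider representations

$$A(z,w)=\langle v_z,(z-w)\otimes u'_w\rangle+\langle(z-w)\otimes u_z,v'_w\rangle .$$

The *cost* $\mathcal C(A)$ is the infimum, over these representations, of

$$\max_z(\|u_z\|^2+\|v_z\|^2)^{1/2}\cdot\max_w(\|u'_w\|^2+\|v'_w\|^2)^{1/2}.$$

This is a relative $\gamma_2$-norm [4]. It is homogeneous and invariant under transposition. Direct sums give the triangle inequality, which extends to integrals because the matrices are finite.

Products of such matrices are always entrywise. Tensoring representations shows that

$$\mathcal C(AM)\le\mathcal C(A)\max_z\|a_z\|\max_w\|b_w\|\quad\text{if }M(z,w)=\langle a_z,b_w\rangle.\tag{2}$$

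**Theorem 2** ([4, Theorem 2]). *Two disjoint finite sets $D_0,D_1$ of unit vectors can be distinguished with bounded error using $O(\mathcal C(\mathbf 1))$ state-preparation queries, where $\mathbf 1$ is the all-ones matrix on $D_0\times D_1$.*

A bound that is uniform over finite subsets also applies to infinite promise sets. Indeed, take a sufficiently fine net. Every oracle for a promised vector is close in operator norm to an oracle for a net point.

## III. Lower Bound Framework

### A. Counting blocks of high degree

Let $x$ consist of $m$ blocks of $K$ coordinates, together with some fixed coordinates. Each block is the same function of its own independent seed, drawn from a finitely supported law $\mu$. Viewed as a function of the seeds, the protocol's state at time $s$ is a unit vector

$$\psi_s\in\mathcal H\otimes L^2(\mu)^{\otimes m}.$$

It starts as a constant function.

For a tuple $A=(A_1,\dots,A_K)$ of Hermitian operators on $L^2(\mu)$, set

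$$\|A\|=\Big\|\sum_rA_r^2\Big\|^{1/2},\qquad \mathbb L(A)=\sum_{b,r}\big(|b,r\rangle\langle0|+|0\rangle\langle b,r|\big)\otimes A_r^{(b)}.$$

The superscript indicates the tensor factor. Let $X_r$ denote multiplication by the $r$th coordinate of a block. Then $L_x$ acts as $\mathbb L(X)$ plus a term independent of the seeds.

For a projector $E$, put $\#E=\sum_bE^{(b)}$. We say that $A$ is *supported on* $E$ if $A_r=EA_rE$ for all $r$.

**Lemma 3.**

*(a) If $A$ is supported on $E$, then $\|\mathbb L(A)\psi\|\le\|A\|\langle\psi,\#E\,\psi\rangle^{1/2}$.*

*(b) Let $E_0=I$. For $l\ge1$, let $E_l$ be a projector that annihilates constants, with $\mathrm i[X,E_l]$ supported on $E_{l-1}$. For a protocol of time $t$, put $\nu_l=m^{-1}\sup_s\langle\psi_s,\#E_l\,\psi_s\rangle$. Then $\nu_0=1$ and*

$$\nu_l\le\frac t{\sqrt m}\,\|\mathrm i[X,E_l]\|\,\sqrt{\nu_{l-1}}.\tag{3}$$

*Proof.* (a) The operator $\mathbb L(A)$ commutes with every $E^{(b)}$. Consider the joint eigenspace where $E^{(b)}=1$ exactly for $b\in S$. There $\mathbb L(A)$ is the Hermitian dilation of a column of operators, whose squared norm is

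$$\Big\|\sum_{b\in S}\sum_r(A_r^{(b)})^2\Big\|\le|S|\,\|A\|^2.$$

Sum over these orthogonal eigenspaces.

(b) The expectation of $\#E_l$ starts at zero and is unchanged by input-independent unitaries. During an evolution, its derivative is $\pm\langle\psi_s,\Pi\otimes\mathbb L(\mathrm i[X,E_l])\psi_s\rangle$. Apply (a) and integrate. ∎

### B. Rotating polygons

Fix $k\ge2$, $K=2k-1$ and $a>0$. Let $x(\varphi)$ be a nonnegative unit vector whose $b$th block is

$$\Big(a\big(1+\cos(\varphi+2\pi(r+s_b)/K)\big)\Big)_{r=1}^K,$$

where the seeds $s_b\in\mathbb Z_K$ are uniform. The other coordinates are fixed. Each block has squared norm $3Ka^2/2$ for every $\varphi$. The power sum does not depend on the seeds:

$$P_\alpha=\text{const}+mKa^\beta g(\varphi),\qquad g(\varphi)=\frac1K\sum_{r=1}^K\big(1+\cos(\varphi+2\pi r/K)\big)^\beta .$$

The $K$th Fourier coefficient of $g$ equals that of $(1+\cos\varphi)^\beta$. By the beta integral it is

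$$c_K=\frac{2^{-\beta}\,\Gamma(2\beta+1)}{\Gamma(\beta+1+K)\,\Gamma(\beta+1-K)}.$$

If $\beta=K$, then $c_K=2^{-K}$. If $\beta\notin\mathbb N$, the reflection formula gives $|c_K|=\Theta(K^{-2\beta-1})$.

**Lemma 4.** *For every integer $q\ge1$ there are $\varphi,\varphi'$ with $|g(\varphi)-g(\varphi')|\ge|c_K|/q$ and the following property. For every protocol of time $t$, the output distributions on $x(\varphi)$ and $x(\varphi')$, averaged over the seeds, have total variation distance at most*

$$\frac{2\pi m}{q}\,\rho^{e_k},\qquad\text{where }\rho=ta\sqrt{K/m}.$$

*Proof.* The function $g$ has period $2\pi/K$, and $\max g-\min g\ge|c_K|$. Divide an interval between a minimum and a nearest maximum into $q$ equal parts. One part has endpoints $\varphi,\varphi'$ with the required gap. Their difference $\delta=\varphi'-\varphi$ satisfies $K|\delta|\le2\pi/q$.

Use the character basis $|j\rangle$, $|j|\le k-1$, of $L^2(\mathbb Z_K)$. With $S$ the cyclic shift of this basis,

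$$X_r(\varphi)=aI+\frac a2\big(e^{\mathrm i\varphi+2\pi\mathrm ir/K}S+\text{h.c.}\big).$$

Let $E_l$ project onto $|j|\ge l$. Then $\mathrm i[X,E_l]$ is supported on $E_{l-1}$ and has norm at most $a\sqrt K$. By (3), $\nu_{k-1}\le\rho^{e_{k-1}}$.

Define $V|j\rangle=e^{\mathrm ij\delta}|j\rangle$. This unitary fixes constants and acts only on a seed. Replacing $X(\varphi')$ by $V^\dagger X(\varphi')V$ therefore preserves the averaged output distribution.

The operator $V^\dagger e^{\mathrm i\varphi'}SV$ equals $e^{\mathrm i\varphi}S$, except that the transition $|k-1\rangle\to|1-k\rangle$ gains a factor $e^{\mathrm iK\delta}$. Thus $A=X(\varphi)-V^\dagger X(\varphi')V$ is supported on $E_{k-1}$, and $\|A\|\le a\sqrt K\cdot K|\delta|$. By Duhamel's formula and Lemma 3(a), the final states differ by at most

$$\int_0^t\|\mathbb L(A)\psi_s\|\,ds\le ta\sqrt K\,\frac{2\pi}q\sqrt{m\rho^{e_{k-1}}}=\frac{2\pi m}q\rho^{e_k}.\qquad∎$$

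## IV. Main Algorithm

In this section $\alpha>1/2$ and $\alpha\ne1$. Set $\chi=1$ if $\alpha<1$, and $\chi=0$ otherwise.

### A. Gaussian kernels

Fix a finite set $D\subset\mathbb R^m$. For a function $r(s,t)$ and a scalar- or vector-valued function $a(s)$, write

$$\Sigma_r(z,w)=\sum_i(z_i-w_i)\,r(z_i,w_i),\qquad |a|_D=\max_{z\in D}\Big(\sum_i\|a(z_i)\|^2\Big)^{1/2}.$$

For a map $\Phi$ from scalars to a real Hilbert space, define

$$G_\Phi(z,w)=\exp\Big(-\frac12\sum_i\|\Phi(z_i)-\Phi(w_i)\|^2\Big).$$

**Lemma 5.** *Let $0<\xi\le1$. Multiplication by $G_\Phi^\xi$ does not increase cost. Moreover:*

*(a) If $r(s,t)=\langle a(s),\Phi(t)\rangle$, then $\mathcal C(G_\Phi^\xi\Sigma_r)\le|r(s,s)|_D+\xi^{-1/2}|a|_D$.*

*(b) Let $r_\Phi(s,t)=\langle\Phi(s),\Phi[s,t]\rangle$. For every symmetric $M$,*

$$\mathcal C\big(M(1-G_\Phi)\big)\le\int_0^1\mathcal C\big(MG_\Phi^\xi\Sigma_{r_\Phi}\big)\,d\xi .$$

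*Proof.* Only finitely many vectors occur, so we may work in their span. Let $g_i$ be independent standard Gaussian vectors in that span, and put

$$Y_w=\exp\Big(\mathrm i\sqrt\xi\sum_i\langle g_i,\Phi(w_i)\rangle\Big).$$

These are unit vectors in $L^2$ with $\mathbb E[\overline{Y_z}Y_w]=G_\Phi^\xi(z,w)$. The first claim follows from (2).

For (a), write $r(s,t)=r(s,s)+\langle a(s),\Phi(t)-\Phi(s)\rangle$. The first term is represented by $v_z=(r(z_i,z_i)Y_z)_i$ and $u'_w=Y_w$. Gaussian integration by parts gives

$$\mathbb E\big[\langle g_i,a(z_i)\rangle\overline{Y_z}Y_w\big]=\mathrm i\sqrt\xi\,\langle a(z_i),\Phi(w_i)-\Phi(z_i)\rangle\,G_\Phi^\xi(z,w).$$

So, up to a phase, the second term is represented by $v_z=(\xi^{-1/2}\langle g_i,a(z_i)\rangle Y_z)_i$ and $u'_w=Y_w$.

For (b), note that $\sum_i\|\Phi(z_i)-\Phi(w_i)\|^2$ is the $(z,w)$ entry of $\Sigma_{r_\Phi}+\Sigma_{r_\Phi}^{\mathsf T}$. Hence

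$$1-G_\Phi=\frac12\int_0^1G_\Phi^\xi\big(\Sigma_{r_\Phi}+\Sigma_{r_\Phi}^{\mathsf T}\big)\,d\xi.\qquad∎$$

### B. Estimation with bounded amplitudes

**Proposition 1.** *Let $1\le N\le m$ and $0<\Delta\le N$. Let $S$ be a known set of at most $m$ labels, and put $z_i=\sigma x_i$ for a known $\sigma>0$. Suppose that*

$$\max_{i\in S}z_i^\beta\le N,\qquad F:=\sum_{i\in S}z_i^\beta\le m.$$

*Then $F$ can be estimated to error $\Delta$ with $O(\sigma W\operatorname{polylog}(2m/\Delta))$ queries, where*

$$W=\frac{\sqrt m\,N^\tau}{\Delta}+\chi\Big(\frac m\Delta\Big)^{1/\beta}.$$

*Proof.* Pad $(z_i)_{i\in S}$ with zeros to length $m$. Let $D$ be any finite set of such vectors satisfying the promise. We construct a matrix $G$ and a function $f$, with $|f(s)-s^\beta|\le\Delta/(2m)$, such that

$$\mathcal C(1-G)=O(W),\qquad\mathcal C\big(G\,\Sigma_{f[s,t]}\big)=O(\Delta W).\tag{4}$$

**Why (4) suffices.** Put $\widetilde F(z)=\sum_if(z_i)$, so that $\Sigma_{f[s,t]}(z,w)=\widetilde F(z)-\widetilde F(w)$. Fix a threshold $\theta$. For $\widetilde F(z)\ge\theta+\Delta/8$ and $\widetilde F(w)\le\theta-\Delta/8$,

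$$1=(1-G)+G\,\Sigma_{f[s,t]}\int_0^\infty e^{-\xi(\widetilde F(z)-\theta)}e^{-\xi(\theta-\widetilde F(w))}\,d\xi .$$

The integral is an inner product of two vectors of squared norm at most $4/\Delta$. By (2) and (4), the all-ones matrix has cost $O(W)$.

Rewriting the representation in terms of $x$ multiplies its cost by at most $\sigma$. Theorem 2 gives a threshold test with $O(\sigma W)$ queries. Binary search with majority votes then estimates $\widetilde F$ to error $\Delta/2$.

**Weights.** Put

$$h=N^{1/\beta},\quad\rho=N^{\tau-1}\le1,\quad B=\lfloor\alpha-1/2\rfloor,\quad\lambda_b=\min\{\rho^{e_b},h^{-2b}\}.$$

The weights $\lambda_b$ are nonincreasing, and $\lambda_0=1$. We claim that for $0\le b\le B$,

$$\rho\sqrt{\lambda_b}\ \ge\ \min\{\rho^{e_{b+1}},h^{-2b-1}\}\ \ge\ \max\{\lambda_{b+1},\,h^{-\alpha-\min\{b+1,\alpha\}}\}.\tag{5}$$

If $\lambda_b=\rho^{e_b}$, the first inequality is immediate. Otherwise $b\ge1$ and $\rho^{e_b}>h^{-2b}$. Since $e_b\ge2b/(b+1)$, this gives $\rho>h^{-b-1}$, and the first inequality again follows.

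For the second inequality, the comparison with $\lambda_{b+1}$ is clear. Also $b+1\le\lceil\alpha\rceil$, so $\tau\ge\tau_{b+1}$. By (1), this gives $\rho^{e_{b+1}}\ge h^{-\alpha-\min\{b+1,\alpha\}}$. Finally, $b\le\alpha-1/2$ gives $2b+1\le\alpha+\min\{b+1,\alpha\}$. This proves (5).

**Monomial kernels.** For $1\le b\le B$, let $G_b$ be the Gaussian kernel of $\Phi_b(t)=\sqrt{\lambda_b}\,t^b$. Put $G_0=1$ and $G_{\le j}=G_0\cdots G_j$. Because $s^b\le h^b\le\lambda_b^{-1/2}$ on $[0,h]$, Lemma 5(a) gives

$$\mathcal C\big(G_b\Sigma_{a(s)t^b}\big)\le2\lambda_b^{-1/2}|a|_D.\tag{6}$$

Hölder's inequality and the promise give

$$|s^c|_D\le\sqrt m\,h^{(c-\alpha)_+}\qquad(c\ge0).\tag{7}$$

We have $r_{\Phi_j}=\lambda_j\sum_{b<j}s^{2j-1-b}t^b$. Using Lemma 5(b), (6), (7) and $\lambda_j\le h^{-2j}$, we obtain

$$\mathcal C\big(G_{\le j-1}(1-G_j)\big)\le2\sqrt m\sum_{b<j}\frac{\max\{\lambda_j,h^{-\alpha-b-1}\}}{\sqrt{\lambda_b}}\le2j\rho\sqrt m .$$

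The last step is (5). Summing over $j\le B$ and using $\Delta\le N$ gives

$$\mathcal C(1-G_{\le B})=O(\rho\sqrt m)=O(W).\tag{8}$$

Call a term *admissible* if it has the form $a(s)t^b$ or $a(t)s^b$, where $0\le b\le B$ and $|a(s)|=O(1+s^{\beta-1-b})$. For an admissible $r$, equations (5)–(7) and transposition give

$$\mathcal C(G_{\le B}\Sigma_r)=O\Big(\frac{\sqrt m\,h^{(\alpha-1-b)_+}}{\sqrt{\lambda_b}}\Big)=O(\sqrt m\,\rho h^{2\alpha})=O(\Delta W).\tag{9}$$

**Conclusion.** If $\beta$ is an integer, take $f(s)=s^\beta$ and $G=G_{\le B}$. Every term of $f[s,t]=\sum_{b=0}^{\beta-1}s^{\beta-1-b}t^b$ has an exponent at most $B$, so it is admissible. Thus (8) and (9) prove (4).

For non-integer $\beta$, one further kernel is needed. The Appendix constructs it and proves (4). ∎

### C. Removing the amplitude bound

**Proposition 2.** *Put $\sigma_*=n^{\max\{1/2,1/\beta\}}$. For $0<\epsilon<1$, the power sum $P_\alpha$ can be estimated to relative error $\epsilon$ with query complexity*

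$$\widetilde O\Big(\sigma_*\Big[\sqrt n\,(\epsilon n)^{\tau-1}+\frac{n^{(1/2-1/\beta)_+}}{\epsilon\sqrt n}+\chi\,\epsilon^{-1/\beta}\Big]\Big).\tag{10}$$

*Proof.* First suppose that we know a number $\theta\ge P_\alpha$ and want additive error $\epsilon\theta$. Put $\sigma=(n/\theta)^{1/\beta}$ and $z=\sigma x$. Since $P_\alpha\ge\min\{1,n^{1-\alpha}\}$, we have $\sigma\le\sigma_*$. Also $\sum_iz_i^\beta\le n$, and the required error for this sum is $\Delta=\epsilon n$.

**Finding large amplitudes.** Maintain a set $R$ on which $z_i^\beta\le N$, starting with $R=[n]$ and $N=n$. While $N\ge2\max\{\Delta,1\}$, perform the following round.

Prepare the uniform superposition over subsets $S\subseteq R$. Run Proposition 1 coherently, with $m=n$, to obtain an estimate $\widehat F$ of $\sum_{i\in S}z_i^\beta$. Use error $cN$ and failure probability $c$, for a small constant $c$. Apply the phase $e^{\mathrm i\widehat F/N}$ and uncompute. The result is within $O(\sqrt c)$ of

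$$\bigotimes_{i\in R}\frac{|0\rangle+e^{\mathrm iz_i^\beta/N}|1\rangle}{\sqrt2}.$$

A Hadamard-basis measurement of qubit $i$ gives 1 with probability $\sin^2(z_i^\beta/2N)\pm O(\sqrt c)$. The function $\sin^2(v/2)$ has a continuous inverse on $[0,1]$. For small $c$, therefore, $O(\log n)$ repetitions estimate all the numbers $z_i^\beta/N$ to error $1/8$.

Move the labels whose estimates exceed $3/8$ from $R$ to a class $C_N$. They satisfy $N/4\le z_i^\beta\le N$, so $|C_N|\le4n/N$. The remaining labels satisfy $z_i^\beta\le N/2$, so we may halve $N$.

Since $N\ge\Delta$, each round costs $\widetilde O\big(\sigma[\sqrt n\,\Delta^{\tau-1}+\chi\epsilon^{-1/\beta}]\big)$.

**Estimating the parts.** Apply Proposition 1 to the final set $R$ with error $\Delta/2$. Now $N<2\max\{\Delta,1\}$, so the cost is

$$\widetilde O\big(\sigma[\sqrt n\,\Delta^{\tau-1}+\sqrt n/\Delta+\chi\epsilon^{-1/\beta}]\big).$$

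For each nonempty class $C_N$, apply it to $z/N^{1/\beta}$, with size parameter $|C_N|$, amplitude bound 1, and error $\Delta/(2N\lceil\log n\rceil)$. This costs

$$\widetilde O\big(\sigma[\sqrt n\,N^{1/2-1/\beta}/\Delta+\chi\epsilon^{-1/\beta}]\big).$$

There are at most $\lceil\log n\rceil$ classes, and $1\le N\le n$. The rescaled errors sum to at most $\Delta$, and the total cost is (10).

**Finding the scale.** Start with $\theta=\max\{1,n^{1-\alpha}\}$ and estimate $P_\alpha$ to error $\theta/8$. If the estimate is at most $3\theta/8$, halve $\theta$ and repeat. This maintains $P_\alpha\le\theta$ and stops after $O(\log n)$ steps with $P_\alpha\ge\theta/4$. A last call with error $\epsilon\theta/4$ finishes the estimate. Repetition controls the total failure probability at a logarithmic cost. ∎

## V. Rényi Entropy Estimation ($\alpha>1$)

### A. Upper bound

Relative error $\Theta(\epsilon)$ in $P_\alpha$ gives additive error $\epsilon$ in $H_\alpha$. Here $\sigma_*=\sqrt n$ and $\chi=0$, so Proposition 2 gives

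$$Q_\alpha=\widetilde O\big(n^\tau/\epsilon^{1-\tau}+n^{1/2-1/(2\alpha)}/\epsilon\big).$$

### B. Lower bound from rare large amplitudes

**Theorem 3.** *Let $\alpha>1$, and let $k$ be an integer with $1\le k\le\alpha$. For large $n$ and $\epsilon$ below a constant, $Q_\alpha=\widetilde\Omega(n^{\tau_k}/\epsilon^{1-\tau_k})$.*

*Proof.* Put $N=C_1\epsilon n\le n$ and $h=N^{1/\beta}$, where the constant $C_1$ is chosen below. We may assume that $N$ exceeds a large constant. Otherwise the claimed bound is $O(1/\epsilon)$ and follows from Lemma 2.

Fix $k$ distinct points in $[1,3/2]$. Let $\mu$ give mass $1/N$ to $h$ and spread the rest evenly over these points. Draw $z\sim\mu^n$, and run the protocol of Lemma 1 on $x=z/\sqrt n$. Let $t$ be its time and $\psi(z)$ its final state. Write $z^{i}$ for $z$ with its $i$th entry replaced by $h$. For a uniform $i\in[n]$, define

$$I=\mathbb E_{z,i}\|\psi(z^i)-\psi(z)\|^2 .$$

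**Correctness forces $I$ to be large.** With probability at least $0.9$, we have $z_i\ne h$ and at most $20n/N$ entries equal $h$. On this event $\sum_jz_j^\beta\le C_2n$, where $C_2=(3/2)^\beta+20$. Since $\beta>2$, the ratio $h^2/N$ is small. Hence $\|z\|^2$ and $\|z^i\|^2$ both lie in $[n,4n]$.

The normalized distribution has

$$\ln P_\alpha=\ln\sum_jz_j^\beta-\alpha\ln\sum_jz_j^2 .$$

Replacing $z$ by $z^i$ increases this by at least

$$\frac N{4C_2n}-\frac{\alpha h^2}n\ge\frac N{8C_2n}.$$

For large enough $C_1$, the entropy therefore changes by more than $2\epsilon$. It follows that $I\ge0.9\cdot0.96^2$.

**A short protocol has small $I$.** Let $\pi_0,\dots,\pi_k$ be the orthonormal polynomials of $\mu$. They form a basis of $L^2(\mu)$, in which multiplication by $z$ is tridiagonal. Its $(l-1,l)$ entry is $d_l/d_{l-1}$, where $d_l$ is the least $L^2(\mu)$-norm of a monic polynomial of degree $l$.

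For $l<k$, the values of a degree-$l$ polynomial at the $k$ fixed points control its coefficients. This gives $d_l=\Omega(1)$ and $|\pi_l(h)|=O(h^l)$. Testing with $z^l$ gives $d_l=O(1)$, because $h^{2l}\le N$.

For $l=k$, test with the monic polynomial that vanishes at the fixed points. This gives $d_k\le h^k/\sqrt N=h^{k-\alpha}$. Normalization gives $\pi_k(h)^2\le N$.

Apply Lemma 3 with $m=n$ blocks of size one, and let $E_l$ project onto the span of $\pi_l,\dots,\pi_k$. With $\rho=t/n$, recursion (3) gives

$$\nu_l=O(\rho^{e_l})\quad(l<k),\qquad\nu_k=O(h^{k-\alpha}\rho^{e_k}).$$

Expand $\psi(z)=\sum_l\pi_l(z_i)\psi_{i,l}$, where $\psi_{i,l}$ does not depend on $z_i$. Then $\mathbb E_{z,i}\|\psi_{i,l}\|^2\le\nu_l$. The term $l=0$ cancels in $\psi(z^i)-\psi(z)$, so

$$I\le2k\sum_{l=1}^k\big(\pi_l(h)^2+1\big)\nu_l=O\Big(\sum_{l=1}^{k-1}h^{2l}\rho^{e_l}+h^{\alpha+k}\rho^{e_k}\Big).\tag{11}$$

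Put $\rho_0=N^{\tau_k-1}$. By (1), $\rho_0^{e_k}=h^{-\alpha-k}\le h^{-2k}$. Concavity of $l\mapsto e_l$ gives $e_l\ge(l/k)e_k$, and hence $\rho_0^{e_l}\le h^{-2l}$ for $l\le k$.

If $\rho\le c\rho_0$ with $c\le1$, then (11) gives $I=O(c)$. For small $c$ this contradicts the lower bound on $I$. Thus $t=\Omega(nN^{\tau_k-1})$, and Lemma 1 completes the proof. ∎

### C. Lower bound from polygons

**Theorem 4.** *Let $\alpha>1$ and let $n$ be large.*

*(a) If $\beta$ is an odd integer and $k=\lceil\alpha\rceil$, then $Q_\alpha=\widetilde\Omega(n^{\tau_k}/\epsilon^{1-\tau_k})$ for $\epsilon$ below a constant.*

*(b) If $\beta\notin\mathbb N$ and $2^{-n}\le\epsilon\le1/\log n$, then $Q_\alpha=\widetilde\Omega(\sqrt{n/\epsilon})$.*

*Proof.* In case (a), $K=2k-1$ equals $\beta$. In case (b), take $k=\lceil\log\log(n/\epsilon)\rceil$, so that $\epsilon/|c_K|\to0$ as $n\to\infty$.

Use $m=\lfloor n/K\rfloor$ blocks with $3mKa^2/2=1$, and set the other coordinates to zero. Then $P_\alpha$ is proportional to $g$, and $g\le2^\beta$. Take $q=\lfloor c|c_K|/\epsilon\rfloor\ge1$ for a small constant $c$. The two inputs of Lemma 4 then have entropies more than $2\epsilon$ apart.

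Since $\rho\le t/m$, a correct protocol satisfies

$$t=\Omega\big(m\,(q/m)^{1/e_k}\big).$$

In case (a), $1/e_k=1-\tau_k$. In case (b), $1/e_k=1/2+O(1/\log(n/\epsilon))$, so $t=\Omega(\sqrt{mq})$. Apply Lemma 1. ∎

For $k\ge\alpha$, the numbers $\tau_k=1-1/e_k$ increase to $1/2$. Theorems 3 and 4 therefore attain the exponent $\tau$ in every case of (1). For $\alpha>4$ we have $\tau_2>1/2$, so Theorem 3 alone attains it. Together with Lemma 2, this proves Theorem 1 for $\alpha>1$.

## VI. Rényi Entropy Estimation ($0<\alpha<1$)

### A. Upper bound

For $\alpha<1/2$, [6, Theorem 1] estimates $H_\alpha$ with $\widetilde O((n/\epsilon)^{1/(2\alpha)})$ purified queries. The same bound holds for pure-state access.

For $\alpha=1/2$, the overlap of $x$ with the uniform superposition is $P_{1/2}/\sqrt n\ge1/\sqrt n$. Amplitude estimation [19] finds this overlap to additive error $\Theta(\epsilon/\sqrt n)$ with $O(\sqrt n/\epsilon)$ queries.

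For $1/2<\alpha<1$, we have $\tau=1/2$, $\chi=1$ and $\sigma_*=n^{1/\beta}$. Since $\epsilon^{-1/2}\le\epsilon^{-1/\beta}$, Proposition 2 gives

$$Q_\alpha=\widetilde O\big((n/\epsilon)^{1/\beta}+n^{1/\beta-1/2}/\epsilon\big).$$

### B. Lower bound

**Theorem 5.** *Let $0<\alpha<1$ with $\alpha\ne1/2$. For large $n$ and $2^{-n}\le\epsilon\le1/\log n$, we have $Q_\alpha=\widetilde\Omega((n/\epsilon)^{1/(2\alpha)})$.*

*Proof.* Here $\beta\notin\mathbb N$. Take $k=\lceil\log\log(n/\epsilon)\rceil$ and $m=\lfloor(n-1)/K\rfloor$. For a large constant $C$, choose $a$ so that

$$mKa^\beta=C\epsilon/|c_K|.$$

The right side is at most $1/4$ for large $n$. Since $\beta<2$, the blocks have total probability less than 1. Put the remaining probability on one fixed label. Then $1\le P_\alpha\le2$.

Lemma 4 with $q=1$ gives two inputs whose power sums differ by at least $C\epsilon$. Their entropies differ by more than $2\epsilon$. A correct protocol must therefore have $\rho=\Omega(m^{-1/e_k})=\Omega(m^{-1/2})$. Hence

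$$t=\Omega\big(1/(a\sqrt K)\big)=\widetilde\Omega\big((n/\epsilon)^{1/\beta}\big).$$

Apply Lemma 1. ∎

Lemma 2 supplies the other term and the lower bound at $\alpha=1/2$. This completes the proof of Theorem 1.

## VII. Applications

### A. The square-root threshold

**Corollary 1.** *Fix $\alpha>1$ and a sufficiently small constant $\epsilon$. Then $Q_\alpha(n,\epsilon)=\widetilde O(\sqrt n)$ if and only if $\alpha\le4$.*

*Proof.* We have $\tau_1<1/2$. For $k\ge2$, the inequality $\tau_k>1/2$ is equivalent to $\alpha>k/(1-2^{1-k})$. The least of these thresholds is 4, attained at $k=2$ and $k=3$. Apply Section V-A and Theorem 3. ∎

### B. Comparison with purified access

Every lower bound in Theorem 1 also holds under Definition 2. In particular, Xiong's algorithm [7] for integer orders is optimal up to polylogarithmic factors when $\epsilon$ is below a constant. It remains optimal when pure-state access is available.

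**Corollary 2.** *For sufficiently small constant $\epsilon$, pure-state access needs polynomially fewer queries than purified access at each order $\alpha\in\{1/2,3/2,5/2,7/2\}$.*

*Proof.* By [6, Theorems 8 and 10], purified access requires $\widetilde\Omega(n)$ queries at $\alpha=1/2$, and $\widetilde\Omega(\sqrt n)$ queries at every non-integer $\alpha>1$. Theorem 1 gives the exponents $1/2$, $1/3$, $3/7$ and $10/21$. ∎

Classical estimation at a non-integer order $\alpha>1$ needs $\Omega(n/\log n)$ samples for small constant error [18]. At $\alpha=3/2$, $5/2$ and $7/2$, the speedup is therefore more than quadratic.

## Appendix: Proof of Proposition 1 for Non-Integer $\beta$

Write $\beta=2J+\gamma$, with $J\ge1$ an integer and $0<|\gamma|<1$. Then $B=J-1$ and $\tau\ge1/2$. Put

$$\phi_u(t)=\frac{t^J}{t+u},\qquad\zeta=\frac{\sin\pi\gamma}{\pi}.$$

**The divided difference.** Let $R_c(s,t)=(s^c-t^c)/(s-t)$. Iterate the identity $R_c=s^{c-1}+t^{c-1}+st\,R_{c-2}$, and then use the classical Löwner formula

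$$R_\gamma(s,t)=\zeta\int_0^\infty\frac{u^\gamma\,du}{(s+u)(t+u)}.$$

This gives

$$R_\beta=\sum_{b=0}^{B}\big(s^{\beta-1-b}t^b+s^bt^{\beta-1-b}\big)+\zeta\int_0^\infty u^\gamma\phi_u(s)\phi_u(t)\,du .$$

The identity also holds when one variable is zero.

If $\beta>2$, set $u_0=0$, $\kappa=1$ and $f(t)=t^\beta$.

If $\beta<2$, then $J=1$ and $\gamma<0$. Set $u_0=(\Delta/m)^{1/\beta}\le1$, $\kappa=u_0^\gamma$ and

$$f(t)=t^\beta-\zeta\int_0^{u_0}u^{\gamma+1}\phi_u(t)\,du .$$

Then $|f(t)-t^\beta|\le u_0^\beta/\pi\le\Delta/(2m)$. Here $u\,\phi_u[s,t]=(1-\phi_u(s))(1-\phi_u(t))$. The correction therefore cancels the part $u<u_0$ of the integral in $R_\beta$, and adds only bounded functions of one variable.

In both cases, $f[s,t]$ is a sum of $O(1)$ admissible terms and the remainder

$$r_*(s,t)=\zeta\int_{u_0}^\infty u^\gamma\phi_u(s)\phi_u(t)\,du .$$

We also have

$$\sqrt{m\kappa/\Delta}\le W.\tag{12}$$

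For $\beta>2$, this follows from $\Delta\le N$ and $\tau\ge1/2$. For $\beta<2$, the left side equals $(m/\Delta)^{1/\beta}$.

**The additional kernel.** Let $\omega(u)=1$ if $J\ge2$, and $\omega(u)=\min\{u,1\}$ if $J=1$. Define $\Phi(t)\in L^2(u_0,\infty)$ by

$$\Phi(t)(u)=\sqrt{\omega(u)u^\gamma/\Delta}\;\phi_u(t),$$

and put $G=G_{\le B}G_\Phi$. We need three integrals over $u>u_0$:

$$I_1(s)=\int\frac{\omega u^\gamma s\,du}{(s+u)^2},\qquad I_2(s)=\int\frac{\omega u^\gamma s^{2J}du}{(s+u)^4},\qquad I_3(s)=\int\frac{u^\gamma s^{2J}du}{\omega\,(s+u)^2}.$$

All three vanish at $s=0$.

If $J\ge2$, then $\beta>3$. For $s>0$, scaling shows that the integrals are constant multiples of $s^\gamma$, $s^{\beta-3}$ and $s^{\beta-1}$.

If $J=1$, split each integral at $u=1$. The parts below 1 are $O(1)$, $O(\kappa)$ and $O(\kappa)$, because $\int_{u_0}^1u^{\gamma-1}du=O(\kappa)$. The parts above 1 are $O(1+s^{\beta-1})$.

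In either case, $s^{2J-2-b}I_1(s)\,t^b$ is admissible for every $b\le B$. Moreover, (7) gives

$$\sum_i\big(I_2(z_i)+I_3(z_i)\big)=O(m\kappa)\qquad(z\in D).\tag{13}$$

We will also use $|1+s^{\beta-1}|_D=O(\Delta W)$, which is the computation in (9) with $b=0$.

**Cost of the remainder.** We can write $r_*(s,t)=\langle a(s),\Phi(t)\rangle$, where $\|a(s)\|^2=\zeta^2\Delta I_3(s)$. Also $|r_*(s,s)|=O(s^{\beta-1})$. Lemma 5(a), (12) and (13) give

$$\mathcal C(G_\Phi\Sigma_{r_*})=O\big(\Delta W+\sqrt{\Delta m\kappa}\big)=O(\Delta W).$$

Together with (9), this proves the second bound in (4).

**Cost of the kernel.** Taking divided differences in $(t+u)\phi_u(t)=t^J$ gives

$$\phi_u[s,t]=\frac1{s+u}\Big(\sum_{b=0}^Bs^{J-1-b}t^b-\phi_u(t)\Big).$$

Therefore

$$r_\Phi(s,t)=\frac1\Delta\sum_{b=0}^Bs^{2J-2-b}I_1(s)\,t^b-\langle a'(s),\Phi(t)\rangle,\qquad a'(s)(u)=\frac{\Phi(s)(u)}{s+u}.$$

Here $\|a'(s)\|^2=I_2(s)/\Delta$ and

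$$0\le\langle a'(s),\Phi(s)\rangle\le\frac{s^{2J-2}I_1(s)}\Delta=O\Big(\frac{1+s^{\beta-1}}\Delta\Big).$$

By (9), (13) and Lemma 5(a),

$$\mathcal C\big(G_{\le B}G_\Phi^\xi\Sigma_{r_\Phi}\big)=O\big(W+\xi^{-1/2}\sqrt{m\kappa/\Delta}\big).$$

Integrating over $\xi$, Lemma 5(b) and (12) give $\mathcal C(G_{\le B}(1-G_\Phi))=O(W)$. Adding (8) proves the first bound in (4). ∎

## References

[1] X. Wang, S. Zhang, and T. Li, "A quantum algorithm framework for discrete probability distributions with applications to Rényi entropy estimation," *IEEE Trans. Inf. Theory*, 2024. arXiv:2212.01571.

[2] T. Li and X. Wu, "Quantum query complexity of entropy estimation," *IEEE Trans. Inf. Theory*, 2019. arXiv:1710.06025.

[3] M. Bun, R. Kothari, and J. Thaler, "The polynomial method strikes back: Tight quantum query bounds via dual polynomials," *STOC*, 2018.

[4] A. Belovs, "Quantum algorithms for classical probability distributions," *ESA*, 2019. arXiv:1904.02192.

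[5] K. Chen, Q. Wang, and Z. Zhang, "A list of complexity bounds for property testing by quantum sample-to-query lifting," arXiv:2512.01971.

[6] Z. Xiong, C. Gao, Q. Wang, and L. Li, "Towards quantum query-optimal Rényi entropy estimation," arXiv:2610.19936.

[7] Z. Xiong, "A new quantum algorithm framework for integer order entropy estimation," arXiv:2611.25964.

[8] M. Zhandry, "How to record quantum queries, and applications to quantum indifferentiability," *CRYPTO*, 2019.

[9] Q. Liu and M. Zhandry, "On finding quantum multi-collisions," *EUROCRYPT*, 2019.

[10] A. Belovs, "Learning-graph-based quantum algorithm for k-distinctness," *FOCS*, 2012.

[11] A. Belovs, "Tight quantum lower bound for k-distinctness," arXiv:2604.05133.

[12] A. Ambainis, M. Kokainis, and J. Vihrovs, "Elementary proofs of quantum lower bounds for element distinctness, k-sum and k-distinctness," arXiv:2610.32693.

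[13] C. Kayal, F. Magniez, S. Sen, and D. Szabó, "Quantum query lower bounds from classical moment matching," arXiv:2611.05117.

[14] S. Aaronson, R. Kothari, W. Kretschmer, and J. Thaler, "Quantum lower bounds for approximate counting via Laurent polynomials," *CCC*, 2020.

[15] A. Belovs and A. Rosmanis, "Tight quantum lower bound for approximate counting with quantum states," arXiv:2002.06879.

[16] T. Gur, M.-H. Hsieh, and S. Subramanian, "Sublinear quantum algorithms for estimating von Neumann entropy," arXiv:2111.11139.

[17] S. P. Jordan, "Fast quantum algorithm for numerical gradient estimation," *Phys. Rev. Lett.* 95, 050501, 2005.

[18] Q. Wang, "Settling the sample complexity of Rényi entropy estimation," arXiv:2610.10389.

[19] G. Brassard, P. Høyer, M. Mosca, and A. Tapp, "Quantum amplitude amplification and estimation," *Contemp. Math.* 305, 2002.

[20] Y. Wu and P. Yang, "Minimax rates of entropy estimation on large alphabets via best polynomial approximation," *IEEE Trans. Inf. Theory*, 2016.
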